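# Sparse Control under a Bellman Residual Constraint: A Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin, Li and Janoos (2014) compute a sparse value function for a fixed policy subject to a tolerance on the projected Bellman residual. We determine how far this formulation extends to the Bellman optimality operator, for finite MDPs with a known model. Fix the discount factor $\gamma$ and a bound $C>1$ on the one-step concentrability, and let $\alpha=\gamma\sqrt C$. If $\alpha<1$, there is a sharp threshold, $1/\sqrt{1-\alpha^2}$, for the factor by which the tolerance must be enlarged. Below it, approximating either the $l_1$-norm or the number of selected features within $K^{1-\eta}$ is NP-hard for every $\eta>0$, even with $K$ tabular features. At the threshold, the optimal $l_1$-norm is attained in polynomial time. Above it, we find the best polynomial-time ratio for the number of features, up to absolute constants and assuming P $\ne$ NP. If $\alpha\ge1$, the hardness holds for every constant enlargement.

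## 1. Introduction

Linear value function approximation often starts from many more features than one wants to keep. Qin et al. (2014) select among them by minimizing the $l_1$-norm of the coefficients under a tolerance on the projected Bellman residual (PBR). Their aim is the sparsest solution within a tolerance that the user sets directly. For a fixed policy the problem is convex, and they prove that an alternating direction method solves it. For control, they place this solver inside policy iteration.

When policy iteration stops, the policy is greedy for its own value estimate. The tolerance then bounds the residual of the Bellman *optimality* operator. This raises the question of whether any efficient method can return a nearly sparsest solution within such a tolerance.

We answer this question for finite MDPs with a known model. An algorithm may exceed the tolerance by a factor $R$ and the optimal size by a factor $M\ge1$. Let $\kappa$ be the condition number of the feature Gram matrix, suppose that $\alpha=\gamma\sqrt C<1$, and define

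$$H=\frac1{1-\alpha^2},\qquad W=\kappa H^2\Big(\frac1{R^2}+\frac{\alpha^2}{R^2-H}\Big)\quad\text{for }R^2>H. \tag{1}$$

For fixed rational $\gamma\in(0,1)$, $C>1$ and $\kappa\ge1$, polynomial-time algorithms can achieve the following, unless P = NP.

| | $l_1$-norm | Number of features |
|---|---|---|
| $R<\sqrt H$ | not even $M=K^{1-\eta}$ | not even $M=K^{1-\eta}$ |
| $R=\sqrt H$ | $M=1$ | no constant $M$ |
| $R>\sqrt H$ | $M=1$ | best $M$ is $\Theta(1+W)$ |

The constants in $\Theta$ are absolute. The first row is proved for tabular features, which can be rescaled to make $\kappa$ arbitrarily close to one.

The threshold comes from the maximum over actions. For a fixed policy, known results give $M=O(\kappa H^2)$ for every $R>1$. Near the threshold, the usual $l_1$-regularized fixed point is also suboptimal, and we attain the right order with a new reweighting step.

Section 2 sets up notation and states the two hardness facts that we use. Section 3 gives the formulations. Section 4 presents the algorithms and their analysis, with related work in Section 4.4. Section 5 constructs the hard instances, and Section 6 concludes.

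## 2. Background and Preliminaries

A finite MDP has states $x\in\mathcal X$, actions $u\in\mathcal U(x)$, rewards $r(x,u)$, transition probabilities $\mathcal P(x,u,y)$ and a discount factor $\gamma\in(0,1)$. Its optimality operator is

$$(T^*V)(x)=\max_{u\in\mathcal U(x)}\Big\{r(x,u)+\gamma\sum_y\mathcal P(x,u,y)V(y)\Big\}.$$

Positive weights $\mu(x)$ define $\langle V,V'\rangle=\sum_x\mu(x)V(x)V'(x)$ and the norm $\|\cdot\|$. The scale of $\mu$ plays no role, so we do not normalize it. We write $|\cdot|_2$ and $|\cdot|_\infty$ for unweighted norms.

### 2.1. Value Function Approximation

The columns of $\Phi\in\mathbb R^{\mathcal X\times K}$ are the features, and $\Pi$ is the orthogonal projector onto their span. With $\mathbf S=\operatorname{diag}(\mu)$, we assume $\lambda I\preceq\Phi^\top\mathbf S\Phi\preceq\Lambda I$ for given $\Lambda\ge\lambda>0$, and put $\kappa=\Lambda/\lambda$. The PBR and its correlations with the features are

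$$e(\beta)=\Pi T^*\Phi\beta-\Phi\beta,\qquad g(\beta)=\Phi^\top\mathbf S\,e(\beta).$$

Features are *tabular* if $\Phi=I$. In that case $e$ is the ordinary Bellman residual.

### 2.2. Concentrability

The one-step concentrability (Munos, 2007) is at most $C$ if

$$\sum_x\mu(x)\max_u\mathcal P(x,u,y)\le C\mu(y)\quad\text{for all }y. \tag{2}$$

By Jensen's inequality,

$$(T^*V-T^*V')(x)^2\le\gamma^2\sum_y\max_u\mathcal P(x,u,y)\,(V-V')(y)^2.$$

Thus (2) makes $T^*$ Lipschitz with constant $\alpha=\gamma\sqrt C$. The same holds for $\gamma\mathcal P^\pi$, for every policy $\pi$. Since $\Pi$ is nonexpansive,

$$\|e(\beta')-e(\beta)+\Phi(\beta'-\beta)\|\le\alpha\|\Phi(\beta'-\beta)\|. \tag{3}$$

### 2.3. Label Cover

For $h:\mathcal A\times[n]\to\mathbb R$, write $h_v=h(v,\cdot)$ and $\|h\|_{\mathcal A}^2=\mathbb E_v|h_v|_2^2$, where $v$ is uniform on $\mathcal A$.

**Fact 2.1** (Arora et al., 1998; Raz, 1998; Feige, 1998). *For every $\delta>0$ there are $n,n',d$ for which the following is NP-hard. The input is a biregular bipartite graph on $(\mathcal A,\mathcal B)$ with degrees at most $d$, and a map $\pi_{vw}:[n]\to[n']$ for each edge. Labels $a$ at $v\in\mathcal A$ and $b$ at $w\in\mathcal B$ satisfy the edge if $\pi_{vw}(a)=b$. One must distinguish:*

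- *YES: some labeling satisfies every edge.*
- *NO: every labeling satisfies at most a fraction $\delta^2$ of the edges.*

**Fact 2.2** (Briët et al., 2015). *For every $\delta>0$ there is $n$ for which the following is NP-hard. The input is a subspace $\mathcal Y\subseteq\mathbb R^{\mathcal A\times[n]}$, given by rational equations. One must distinguish:*

- *YES: $\mathcal Y$ contains an $h^\circ$ such that every $h^\circ_v$ is a standard basis vector.*
- *NO: $\mathbb E_v|h_v|_\infty\le\delta\|h\|_{\mathcal A}$ for all $h\in\mathcal Y$.*

Fact 2.2 is Lemma 3.3 and the proof of Lemma 3.2 in the arXiv version of that paper, applied over the reals to the identity map $\ell_2^n\to\ell_\infty^n$. Their hypothesis on the map holds because the $\ell_4$-norm dominates the $\ell_\infty$-norm.

## 3. Sparse Control

### 3.1. Constrained Formulations

We consider

$$\min_\beta\{\|\beta\|_1:\|e(\beta)\|\le\epsilon\}\qquad\text{and}\qquad\min_\beta\{\|\beta\|_0:\|e(\beta)\|\le\epsilon\}.$$

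The first is problem (9) of Qin et al. (2014) with $T^*$ in place of $T^\pi$. The second counts the selected features. We call them the $l_1$ and $l_0$ problems, and we call the objective the *size* of $\beta$.

An *$(R,M)$-algorithm* receives the MDP, $\mu,\Phi,\lambda,\Lambda$, and positive numbers $s$ and $\epsilon^2$. These data and $C,R^2$ are rational, and $s$ is an integer in the $l_0$ problem. It is promised that some $\beta^\circ$ has size at most $s$ and $\|e(\beta^\circ)\|\le\epsilon$. It must return $\beta$ of size at most $Ms$ with $\|e(\beta)\|\le R\epsilon$.

In the rest of Section 3 and in Section 4 we assume $\alpha<1$. There, "polynomial time" means polynomial in $H$ and the input length.

### 3.2. Weighted Fixed-Point Formulation

For thresholds $t\in\mathbb R_{\ge0}^K$, consider the conditions

$$|g_i(\beta)|\le t_i\ \text{ for all }i,\qquad g_i(\beta)=t_i\operatorname{sign}\beta_i\ \text{ if }\beta_i\ne0. \tag{4}$$

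For equal thresholds and a fixed policy, these define the $l_1$ fixed point of Kolter & Ng (2009).

**Proposition 3.1.** *Conditions (4) have a unique solution $\beta(t)$. For rational $t$, it can be computed exactly in polynomial time.*

*Proof.* Map $V$ to $\Phi\beta$, where $\beta$ minimizes $\frac12\|T^*V-\Phi\beta\|^2+\sum_it_i|\beta_i|$. This is $T^*$ followed by a proximal map, so it is an $\alpha$-contraction. Its fixed point is characterized by (4).

Let $J$ be the support of $\beta=\beta(t)$, and let $\pi$ be a deterministic greedy policy for $\Phi\beta$. Then

$$\Phi_J^\top\mathbf S(I-\gamma\mathcal P^\pi)\Phi_J\,\beta_J=\Phi_J^\top\mathbf S\,r^\pi-(t_i\operatorname{sign}\beta_i)_{i\in J}. \tag{5}$$

The matrix has a positive definite symmetric part, since $\langle V,(I-\gamma\mathcal P^\pi)V\rangle\ge(1-\alpha)\|V\|^2$. Hence $\beta(t)$ is rational with polynomial bit length.

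Each step of the contraction is a convex quadratic program, which is solvable in polynomial time (Kozlov et al., 1980). Polynomially many steps, each rounded to polynomially many bits, give enough accuracy to recover $\beta(t)$ by continued fractions. □

**Proposition 3.2.** *If $\beta=\beta(t)$ and $\beta'=\beta(t')$, then*

$$\frac1\Lambda|g(\beta')-g(\beta)|_2^2+\frac\lambda H|\beta'-\beta|_2^2\le2\sum_i(t_i-t_i')(|\beta_i'|-|\beta_i|). \tag{6}$$

*In particular, $t\mapsto\beta(t)$ is Lipschitz with constant $2H/\lambda$.*

*Proof.* Squaring (3) gives

$$\|e(\beta')-e(\beta)\|^2+\tfrac1H\|\Phi(\beta'-\beta)\|^2\le2\,(g(\beta)-g(\beta'))^\top(\beta'-\beta).$$

The left side is at least the left side of (6). By (4), $g(\beta)^\top(\beta'-\beta)\le\sum_it_i(|\beta'_i|-|\beta_i|)$. Adding the same inequality with the two solutions exchanged proves (6). The Lipschitz bound follows by Cauchy–Schwarz. □

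### 3.3. Extension to the Q-Function

For Q-functions, the weights and features are indexed by state-action pairs, and (2) becomes

$$\sum_{x,u}\mu(x,u)\mathcal P(x,u,y)\le C\mu(y,u')\quad\text{for all }(y,u').$$

Jensen's inequality again makes the optimality operator and every policy's operator $\alpha$-Lipschitz. The proofs in Sections 3.2 and 4 therefore apply unchanged. Theorem 5.2 also holds for Q-functions with general state-action features, as its proof shows. We prove Theorem 5.1 only for state value functions.

## 4. Algorithms

The $l_1$ problem needs only a projected fixed point, described in Theorem 4.1. For the $l_0$ problem we use two algorithms, according to the distance of $R$ from $\sqrt H$.

### 4.1. Reweighting (Near the Threshold)

With equal thresholds, many features can enter with tiny coefficients. They count toward the size and do almost nothing to the residual. Algorithm 1 lowers the thresholds of $m$ promising features and raises all the others. This forces the selected coefficients to carry a total mass proportional to their number.

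**Algorithm 1** (Reweighted fixed point, for $R^2>H$)

1. Set $\nu=\min\{\frac1{2H},\frac{R^2-H}{4\alpha^2H^2}\}$ and $m=\lceil128\kappa s/\nu\rceil$. Choose a rational $\tau_0>0$ with $\tau_0^2s/(\lambda\nu)\le(R^2-H)\epsilon^2/2$.
2. If $\|\beta(\tau_0\mathbf 1)\|_0\le m$, return $\beta(\tau_0\mathbf 1)$.
3. Bisect on $\tau\ge\tau_0$ until the $m$-th largest of the numbers $|g_i(\beta(\tau\mathbf 1))|$ lies in $[3\tau/4,7\tau/8]$. Put $\bar\beta=\beta(\tau\mathbf 1)$ and $\bar g=g(\bar\beta)$. Let $J$ index the $m$ largest $|\bar g_i|$.
4. For $\sigma\in[0,\tau/2]$, let $t_i(\sigma)=|\bar g_i|-\sigma$ on $J$ and $t_i(\sigma)=2\tau$ off $J$. Bisect on $\sigma$ until
$$m\tau^2/8\le|g(\beta(t(\sigma)))-\bar g|_2^2\le m\tau^2/4.$$
5. Return $\beta(t(\sigma))$.

### 4.2. Truncation (Far from the Threshold)

**Algorithm 2** (Truncated fixed point, for $R^2\ge20H$)

1. Set $m=\lceil400\kappa H^2s/R^2\rceil$. Choose a rational $\tau>0$ with $\epsilon^2/4\le\tau^2s/\lambda\le\epsilon^2$.
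2. Return $\beta(\tau\mathbf 1)$ with all but its $s+m$ entries of largest magnitude set to zero.

### 4.3. Approximation Analysis

For a candidate $\beta$, write

$$\Delta=\Phi(\beta^\circ-\beta),\qquad d=\|\Delta\|,\qquad A=\sum_{i:\,\beta_i^\circ=0}|\beta_i|.$$

#### 4.3.1. The $l_1$ Problem

**Lemma 4.1.** *Every $\beta$ satisfies*

$$\|e(\beta)\|^2\le2\langle e(\beta),\Delta\rangle+\epsilon^2+2\alpha\epsilon d-d^2/H. \tag{7}$$

*If $2\langle e(\beta),\Delta\rangle\le\nu d^2+\xi$ with $0\le\nu\le1/(2H)$, then*

$$\|e(\beta)\|^2\le\xi+(H+2\nu\alpha^2H^2)\,\epsilon^2.$$

*Proof.* By (3), $\|e(\beta)-\Delta\|\le\epsilon+\alpha d$. Squaring gives (7). Under the hypothesis, maximizing over $d$ yields

$$\|e(\beta)\|^2\le\xi+\epsilon^2+\frac{\alpha^2H\epsilon^2}{1-\nu H}.$$

Now use $(1-\nu H)^{-1}\le1+2\nu H$ and $1+\alpha^2H=H$. □

**Theorem 4.1.** *If $\alpha<1$, the $l_1$ problem has a polynomial-time $(\sqrt H,1)$-algorithm.*

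*Proof.* Compose $T^*$ with the projection onto $\{\Phi\beta:\|\beta\|_1\le s\}$, and let $\Phi\beta$ be the fixed point of this contraction. The projection inequality gives $\langle e(\beta),\Delta\rangle\le0$. Lemma 4.1 then applies with $\nu=\xi=0$.

The optimality conditions give $\beta=\beta(\tau\mathbf 1)$, where $\tau=0$ or $\|\beta\|_1=s$. In the second case, adjoin the unknown $\tau$ and the equation $\sum_i\beta_i\operatorname{sign}\beta_i=s$ to (5). The bordered system is invertible, because the matrix in (5) has a positive definite symmetric part. So $\beta$ has polynomial bit length in both cases, and it is computed as in Proposition 3.1. □

#### 4.3.2. The $l_0$ Problem

Let $\beta=\beta(t)$. Split $\langle e(\beta),\Delta\rangle=g(\beta)^\top(\beta^\circ-\beta)$ between the support of $\beta^\circ$ and its complement. Conditions (4) give

$$\langle e(\beta),\Delta\rangle\le(\max_it_i)\sqrt{s/\lambda}\;d-(\min_it_i)\,A. \tag{8}$$

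**Lemma 4.2.** *Algorithm 1 runs in polynomial time and returns at most $5m/4$ nonzero coefficients.*

*Proof.* Suppose that it passes step 2. The order statistic in step 3, divided by $\tau$, equals one at $\tau_0$. At $\tau=\tau_0+2|g(0)|_\infty$ the fixed point is zero, so this ratio is at most $1/2$. It is continuous by Proposition 3.2, so a suitable $\tau$ exists.

Every nonzero coordinate of $\bar\beta$ has $|\bar g_i|=\tau$ and therefore lies in $J$. Hence $\bar\beta$ satisfies (4) for $t(0)$, and the quantity in step 4 vanishes at $\sigma=0$. At $\sigma=\tau/2$, each correlation on $J$ has changed by at least $\tau/2$, so the quantity is at least $m\tau^2/4$. Thus a suitable $\sigma$ exists.

The Lipschitz constants and target intervals of both searches have polynomial bit length. Both bisections therefore stop after polynomially many steps.

A nonzero coordinate of the output outside $J$ has correlation $\pm2\tau$, which differs from $\bar g_i$ by at least $\tau$. By step 4, there are at most $m/4$ such coordinates. □

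**Lemma 4.3.** *The output $\beta$ of Algorithm 1 satisfies $\|e(\beta)\|\le R\epsilon$.*

*Proof.* By Lemma 4.1 and the choice of $\nu$, it suffices to show

$$2\langle e(\beta),\Delta\rangle\le\nu d^2+(R^2-H)\epsilon^2/2.$$

If the algorithm returns in step 2, then (8) gives

$$2\langle e(\beta),\Delta\rangle\le2\tau_0\sqrt{s/\lambda}\,d\le\nu d^2+\tau_0^2s/(\lambda\nu),$$

which is enough.

Otherwise, apply (6) to $t(0)$ and $t(\sigma)$. Since $2\sigma\le\tau$,

$$\frac{m\tau^2}{8\Lambda}+\frac\lambda H|\beta-\bar\beta|_2^2\le2\sigma\sum_{i\in J}(|\beta_i|-|\bar\beta_i|)\le\tau A+\tau\sqrt s\,|\beta-\bar\beta|_2.$$

The last term is at most $\frac\lambda H|\beta-\bar\beta|_2^2+\frac{Hs\tau^2}{4\lambda}$. As $m\ge4\kappa Hs$, we obtain

$$\tau A\ge\frac{m\tau^2}{16\Lambda}.$$

All the thresholds $t_i(\sigma)$ lie in $[\tau/4,2\tau]$. Hence (8) gives

$$2\langle e(\beta),\Delta\rangle\le4\tau\sqrt{s/\lambda}\,d-\frac{m\tau^2}{32\Lambda}\le\frac{128\kappa s}{m}\,d^2\le\nu d^2,$$

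where the middle step maximizes over $\tau$. □

**Lemma 4.4.** *The output of Algorithm 2 has residual at most $R\epsilon$.*

*Proof.* For $\beta=\beta(\tau\mathbf 1)$, inequalities (7) and (8) give

$$\|e(\beta)\|^2+2\tau A\le\epsilon^2+4\epsilon d-d^2/H\le5H\epsilon^2.$$

Thus $\|e(\beta)\|\le R\epsilon/2$ and $A\le5H\epsilon\sqrt{s/\lambda}$.

Keeping the support of $\beta^\circ$ and the $m$ largest other entries would discard entries of magnitude at most $A/m$, with Euclidean norm at most $A/\sqrt m$. The truncation in Algorithm 2 does at least as well. By (3), it changes $e$ by at most

$$2\sqrt\Lambda\,A/\sqrt m\le10H\epsilon\sqrt{\kappa s/m}\le R\epsilon/2.\qquad\square$$

**Theorem 4.2.** *If $\alpha<1$ and $R>\sqrt H$, the $l_0$ problem has a polynomial-time $(R,\,2+6400W)$-algorithm.*

*Proof.* If $R^2\ge20H$, Algorithm 2 uses at most $(2+400W)s$ features. Otherwise $2H\le40H^2/R^2$, so $\kappa/\nu\le40W$. Algorithm 1 then uses at most $\frac54(5120Ws+1)$ features. Lemmas 4.2–4.4 complete the proof. □

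### 4.4. Related Work

The $l_1$ fixed point is due to Kolter & Ng (2009), and Ghavamzadeh et al. (2011) analyze it through the contraction used in Proposition 3.1. Johns et al. (2010) combine it with policy improvement. Painter-Wakefield & Parr (2012) study greedy feature selection, and Geist & Scherrer (2012) penalize the PBR of a fixed policy. These works do not compare the optimality residual with that of the best sparse solution.

The constant $1/\sqrt{1-\alpha^2}$ is familiar from the bound of Tsitsiklis & Van Roy (1999) on the *value error* of a projected contraction. Lemma 4.1 is a counterpart for the residual. Petrik & Zilberstein (2011) prove NP-hardness of exact minimization of the sup-norm optimality residual over a linear architecture, without an approximation threshold.

Sparse least squares is NP-hard (Natarajan, 1995), and hard to approximate without conditioning assumptions (Foster et al., 2015). For a convex objective with condition number $\kappa'$, Axiotis & Sviridenko (2021) match the best $s$-sparse value to any additive accuracy with $O(\kappa's)$ coordinates. For a fixed policy, (3) shows that $\|e\|^2$ is a convex quadratic with $\kappa'\le16\kappa H^2$. This gives the bound quoted in Section 1. Lin et al. (2026) show that the exponent of $\kappa'$ cannot be lowered, under a small-set expansion hypothesis. In that convex setting, one value of $M$ works for every $R>1$, so there is no analogue of the pole in (1).

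The hypothesis of Lemma 4.1 is a form of the relative concavity of Liu & Barber (2020). Their observation that partial shrinkage improves on both hard and soft thresholding motivated Algorithm 1. Their thresholding operators are discontinuous, whereas we keep a contraction by fixing the thresholds before each solve. Fact 2.2 builds on Guruswami et al. (2012), and encoding labels by sets of density $1/q$, as in Section 5.2, follows Feige (1998).

## 5. Hard Instances

Fix rational $\gamma\in(0,1)$ and $C>1$. Both constructions use the following states, for a set $\mathcal A$, an alphabet $[n]$ and a depth $L\ge2$.

- **Roots** have total weight one, reward $-1$ under every action, and no incoming transitions.
- **Chain states** $(\ell,v,a)\in[L]\times\mathcal A\times[n]$ have weight $C^{-\ell}/|\mathcal A|$ and reward zero. The only action leads to $(\ell+1,v,a)$, or to the sink if $\ell=L$.
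- **The sink** $\bot$ is absorbing with reward zero. Its weight is at least $\mu_0/(C-1)$, where $\mu_0$ is the total weight of all other states.

Condition (2) holds whenever the roots contribute at most $1/|\mathcal A|$ to its left side at each $(1,v,a)$. We write $H_L=\sum_{\ell=0}^L\alpha^{2\ell}$.

Correcting the roots directly will take too many features. The alternative is to raise the values of their successors, which helps only if the raised states describe a consistent labeling.

In each reduction, a YES instance satisfies the promise and a NO instance has no acceptable output. Outputs can be checked in polynomial time, so an $(R,M)$-algorithm would distinguish the two cases.

### 5.1. Below the Threshold

Take an instance from Fact 2.1, with tabular features. Each $w\in\mathcal B$ has $N$ identical roots, and all roots have equal weight.

An action at such a root is a tuple $(a_v)_{v\sim w}$ whose images $\pi_{vw}(a_v)$ all agree. It leads to $(1,v,a_v)$ for a uniformly random neighbor $v$. One further action leads to the sink. Biregularity gives (2). We also require $\mu(\bot)\ge\mu_0/(\delta^2(1-\gamma)^2)$.

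**Lemma 5.1.** *In the YES case, some $V^\circ$ has $\|e(V^\circ)\|^2=1/H_L$. Both $\|V^\circ\|_0$ and $\|V^\circ\|_1$ are $O(|\mathcal A|)$, with constants depending only on $\gamma,C,L$.*

*Proof.* Define $c_{L+1}=0$ and $c_\ell=\gamma c_{\ell+1}+(\gamma C)^\ell/H_L$, so that $\gamma c_1=1-1/H_L$. Take a labeling that satisfies every edge. Put $V^\circ(\ell,v,a)=c_\ell$ if $a$ is the label of $v$, and $V^\circ=0$ elsewhere.

At each root, the largest expected next value is $c_1$, so the residual is $-1/H_L$. Layer $\ell$ contributes $\alpha^{2\ell}/H_L^2$ to the squared norm. The total is $1/H_L$. □

**Lemma 5.2.** *In the NO case, every $V$ with $\min\{\|V\|_0,\|V\|_1\}\le\delta N|\mathcal B|$ satisfies*

$$\|e(V)\|\ge\frac{1-\delta}{(1+\delta)(1+\delta\sqrt{H_L})}.$$

*Proof.* The residual at the sink gives $(1-\gamma)\sqrt{\mu(\bot)}\,|V(\bot)|\le\|e(V)\|$. Resetting $V(\bot)$ to zero therefore increases $\|e(V)\|$ by at most $\sqrt{\mu_0}\,|V(\bot)|\le\delta\|e(V)\|$. At the cost of the factor $1+\delta$, assume $V(\bot)=0$.

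Let $f=V(1,\cdot,\cdot)$, and let $e_\ell$ be the residual on layer $\ell$. Telescoping gives $\gamma f=-\sum_{\ell=1}^L\gamma^\ell e_\ell$. By Cauchy–Schwarz,

$$\gamma\|f\|_{\mathcal A}\le\sum_{\ell=1}^L\alpha^\ell\,C^{-\ell/2}\|e_\ell\|_{\mathcal A}\le\sqrt{H_L}\,\|e(V)\|.$$

Let $G_w\ge0$ be the largest expected next value at a root of $w$, and fix a maximizing action. If it is a tuple $(a_v)$, label $w$ by the common image and put $y_{vw}=|f(v,a_v)|$. Otherwise label $w$ arbitrarily and put $y_{vw}=0$.

Give each $v$ the label $a$ with probability $f(v,a)^2/|f_v|_2^2$, or any label if $f_v=0$. The edge $vw$ is satisfied with probability at least $y_{vw}^2/|f_v|_2^2$, where $0/0=0$. In the NO case, the average of this ratio over edges is at most $\delta^2$. Cauchy–Schwarz gives

$$\mathbb E_wG_w\le\mathbb E_{vw}\,y_{vw}\le\delta\|f\|_{\mathcal A}.$$

At a root $x$ of $w$, the residual has magnitude at least $1-\gamma G_w-\min\{1,|V(x)|\}$. Averaging over the roots, which have total weight one, we get

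$$\|e(V)\|\ge1-\delta\sqrt{H_L}\,\|e(V)\|-\delta.\qquad\square$$

**Theorem 5.1.** *Fix rational $\gamma\in(0,1)$ and $C>1$, and fix $\eta\in(0,1)$. Let $1\le R<\sqrt H$ if $\alpha<1$, and let $R\ge1$ be any constant if $\alpha\ge1$. Unless P = NP, neither the $l_1$ nor the $l_0$ problem has a polynomial-time $(R,K^{1-\eta})$-algorithm. This holds for tabular features and a bounded number of actions.*

*Proof.* Choose $L$ with $H_L>R^2$, and put $\epsilon^2=1/H_L$. Choose $\delta$ so that the bound in Lemma 5.2 exceeds $R\epsilon$. Let the integer $s$ bound both sizes in Lemma 5.1.

There are $K=N|\mathcal B|+Ln|\mathcal A|+1$ states. A polynomially large $N$ ensures $N|\mathcal B|\ge K/2$ and $K^\eta\ge2s/\delta$. Then $K^{1-\eta}s\le\delta N|\mathcal B|$, and the two lemmas separate the cases. □

### 5.2. Above the Threshold

Now let $\alpha<1$. Fix a rational $\kappa\ge1$ and an integer $q\ge2$, and take an instance $\mathcal Y$ from Fact 2.2.

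**Coefficients.** Index the $K=|\mathcal A|q^n$ features by pairs $(v,z)\in\mathcal A\times[q]^n$. Write $\|\cdot\|_{\rm av}$ for the root mean square of a vector, and define

$$(\mathcal Eh)(v,z)=\sum_ah(v,a)\,\big(q\mathbf 1[z_a=1]-1\big).$$

For uniform $z$, the factors $q\mathbf 1[z_a=1]-1$ are independent, with mean zero and variance $q-1$. Every $\beta$ therefore has a unique orthogonal decomposition

$$\beta=c\mathbf 1+\mathcal Eh+\omega,\qquad h\in\mathcal Y,\quad\omega\perp\mathbf 1,\quad\omega\perp\mathcal E\mathcal Y.$$

The maps from $\beta$ to $c,h,\omega$ are linear, rational and computable in polynomial time. With $\hat h=\sqrt{q-1}\,h$,

$$\|\beta\|_{\rm av}^2=c^2+\|\hat h\|_{\mathcal A}^2+\|\omega\|_{\rm av}^2.$$

**The MDP.** There is one root for each $v\in\mathcal A$, of weight $1/|\mathcal A|$. Its action $a\in[n]$ leads to $(1,v,a)$. We add $K$ auxiliary states $(v,z)$, each of weight $1/K$ and reward zero, which lead to the sink.

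Choose a rational $\rho>0$ such that

$$B:=\frac{q-1}{\kappa\rho^2}=H_L-1+\vartheta\alpha^{2L}\quad\text{for some }\vartheta\in[0,1].$$

Multiply the weights of layer $L$ by $1+\vartheta$. This adjustment serves only to keep the data rational. Condition (2) holds, and all transitions are deterministic.

**The features.** Define $\Phi\beta$ to equal

- $-c$ at every root,
- $\rho(\gamma C)^\ell h(v,a)$ at $(\ell,v,a)$,
- $\omega(v,z)$ at the auxiliary state $(v,z)$,
- zero at the sink.

Then $\|\Phi\beta\|^2=c^2+\|\hat h\|_{\mathcal A}^2/\kappa+\|\omega\|_{\rm av}^2$. We may thus take $\Lambda=1/K$ and $\lambda=1/(\kappa K)$.

**Proposition 5.1.** *Let $G(\hat h)=\mathbb E_v\max_a\hat h(v,a)$, $k=\alpha^2/\sqrt{\kappa B}$ and $b=1/H+(1+\vartheta)\alpha^{2L+2}/B$. Then*

$$\|e(\beta)\|^2=\big(1-c-kG(\hat h)\big)^2+\frac{b^2}\kappa\|\hat h\|_{\mathcal A}^2+\|\omega\|_{\rm av}^2. \tag{9}$$

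*Proof.* The feature span is the orthogonal sum of its parts on the roots, the chains and the auxiliary states. Let $V=\Phi\beta$.

At root $v$, $T^*V-V$ equals $-1+c+k\max_a\hat h(v,a)$, and $\Pi$ averages this over $v$.

On the chains, $T^*V-V$ equals $-V/H$ for $\ell<L$ and $-V$ for $\ell=L$. It is a function of $\ell$ times $h$, so its projection is a multiple of $V$. The last layer carries a fraction $(1+\vartheta)\alpha^{2L}/B$ of the squared norm of $V$ on the chains, so the projection is $-bV$.

On the auxiliary states, $T^*V-V=-\omega$ already lies in the span. □

**Lemma 5.3.** *Let $\theta=\sqrt{\kappa H/q}$. There is a depth $L$, depending only on $\alpha,\kappa,q$, and a rational $\epsilon^2>0$ such that*

$$\epsilon^{-2}\ge H(1+2\alpha\theta+\theta^2)$$

*and every YES instance has a $\beta^\circ$ with $\|\beta^\circ\|_0\le K/q$ and $\|e(\beta^\circ)\|=\epsilon$.*

*Proof.* For $c\ge0$, let $\beta^\circ=c(\mathbf 1+\mathcal Eh^\circ)$. This vector vanishes unless $z_a=1$ for the label $a$ selected by $h^\circ_v$, so it has at most $K/q$ nonzero entries. It has $\omega=0$ and $G(\hat h)=\|\hat h\|_{\mathcal A}=c\sqrt{q-1}$.

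Expression (9) is now a quadratic in $c$ with rational coefficients. Its minimum $\epsilon^2$ satisfies

$$\epsilon^{-2}=1+\frac\kappa{b^2}\Big(\frac1{\sqrt{q-1}}+k\Big)^2.$$

As $L\to\infty$, we have $B\to\alpha^2H$, $b\to1/H$ and $\kappa k^2\to\alpha^2/H$. The right side tends to $H(1+2\alpha\theta'+\theta'^2)$, where $\theta'=\sqrt{\kappa H/(q-1)}>\theta$. □

**Lemma 5.4.** *In the NO case, every $\beta$ with at most $pK$ nonzero entries, where $p\le1/64$, satisfies*

$$1\le\Big(\sqrt{1+64p}+\delta\,(2\sqrt q+k)\sqrt\kappa\,H\Big)\,\|e(\beta)\|.$$

*Proof.* Fix $v$. Let $c_v$ be the mean of the block $\beta_v=\beta(v,\cdot)$, let $p_v$ be its fraction of nonzero entries, and put $y_v=|c|+\|\omega_v\|_{\rm av}$. We claim that

$$|c_v|\le4\sqrt{p_v}\,y_v+\sqrt q\,|\hat h_v|_\infty. \tag{10}$$

The function $F=(\mathcal Eh)(v,\cdot)$ has mean zero, so $|c_v|\le y_v$. This proves (10) when $p_v\ge1/16$.

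Suppose that $p_v<1/16$. By independence,

$$\mathbb EF^2=|\hat h_v|_2^2,\qquad\mathbb EF^4\le3|\hat h_v|_2^4+q\,|\hat h_v|_\infty^2|\hat h_v|_2^2.$$

If $|\hat h_v|_2\ge\sqrt q\,|\hat h_v|_\infty$, then $\mathbb EF^4\le4|\hat h_v|_2^4$. By Cauchy–Schwarz, the support of $\beta_v$ then carries at most half of $\mathbb EF^2$. Off that support $F=-c-\omega_v$, so $|\hat h_v|_2\le\sqrt2\,y_v$.

Whether or not that condition holds, we therefore have $|\hat h_v|_2\le\sqrt2\,y_v+\sqrt q\,|\hat h_v|_\infty$. Together with

$$|c_v|\le\sqrt{p_v}\,\|\beta_v\|_{\rm av}\le\sqrt{p_v}\,(y_v+|\hat h_v|_2),$$

this proves (10).

Now average over $v$. Since $\mathbb E_vc_v=c$ and $\mathbb E_vp_v\le p$, the NO condition gives

$$|c|\le4\sqrt p\,(|c|+\|\omega\|_{\rm av})+\delta\sqrt q\,\|\hat h\|_{\mathcal A}.$$

As $4\sqrt p\le1/2$, we get $|c|\le8\sqrt p\,\|\omega\|_{\rm av}+2\delta\sqrt q\,\|\hat h\|_{\mathcal A}$. The NO condition also gives $|G(\hat h)|\le\delta\|\hat h\|_{\mathcal A}$. Hence

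$$1\le|1-c-kG(\hat h)|+8\sqrt p\,\|\omega\|_{\rm av}+\delta(2\sqrt q+k)\|\hat h\|_{\mathcal A}.$$

By (9) and Cauchy–Schwarz, the first two terms sum to at most $\sqrt{1+64p}\,\|e(\beta)\|$. Finally, (9) and $b\ge1/H$ give $\|\hat h\|_{\mathcal A}\le\sqrt\kappa\,H\|e(\beta)\|$. □

**Theorem 5.2.** *Fix rational $\gamma\in(0,1)$, $C>1$ and $\kappa\ge1$ with $\alpha<1$. Let $R>\sqrt H$ and $1\le M\le W/1024$. Unless P = NP, the $l_0$ problem has no polynomial-time $(R,M)$-algorithm, even for deterministic MDPs with a bounded number of actions. At $R=\sqrt H$, the same holds for every constant $M$. Both statements also hold for Q-functions with general state-action features.*

*Proof.* Put $\zeta=R^2/H-1$ and $D=64M/(\kappa H)$. The bound on $M$ says that

$$D\le\frac1{16}\Big(\frac1{1+\zeta}+\frac{\alpha^2}\zeta\Big). \tag{11}$$

We first find an integer $q\ge64M$ for which $\theta=\sqrt{\kappa H/q}$ satisfies

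$$\zeta+(1+\zeta)D\theta^2<2\alpha\theta+\theta^2. \tag{12}$$

*Case 1: $(1+\zeta)D\le1/4$.* Take $q=\lceil64M\rceil$. Then $\theta^2\ge1/(2D)\ge2(1+\zeta)$, so the left side of (12) is at most $\zeta+\theta^2/4<\theta^2$.

*Case 2: $(1+\zeta)D>1/4$.* Here (11) gives $D\le\alpha^2/(12\zeta)$, and hence $\zeta<1/2$. Take $q=\lceil\kappa H\alpha^2/(4\zeta^2)\rceil$. The number being rounded is at least $192M/\zeta>64M$, so

$$2\zeta^2/\alpha^2\le\theta^2\le4\zeta^2/\alpha^2.$$

The left side of (12) is then at most $3\zeta/2$, and the right side is at least $2\sqrt2\,\zeta$.

With this $q$, choose $L$ and $\epsilon$ by Lemma 5.3, and put $s=K/q$. YES instances satisfy the promise. Since $D\theta^2=64M/q$, inequality (12) implies

$$R^2\epsilon^2(1+64M/q)<1.$$

None of $q,L,\rho,k$ depends on $\delta$. For small enough $\delta$, Lemma 5.4 with $p=M/q$ shows that in a NO instance every $\beta$ with $\|\beta\|_0\le Ms$ has $\|e(\beta)\|>R\epsilon$. This proves the first statement. The second follows because $W\to\infty$ as $R\downarrow\sqrt H$.

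For Q-functions, merge the states $(1,v,a)$, $a\in[n]$, into one state with $n$ actions. Give root $v$ a single action leading to it. The state-action pairs of the new MDP correspond to the old states, with the same weights, features and optimality operator. The condition of Section 3.3 holds, so the same reduction applies. □

**Remark.** These instances also show that the reweighting in Algorithm 1 is needed. Since $g(c\mathbf 1)=(1-c)\mathbf 1/K$, we have $\beta(\tau\mathbf 1)=\max\{1-K\tau,0\}\,\mathbf 1$. With $q=\lfloor M\rfloor+1$, the only such vector of size at most $Ms$ is zero, which has residual one. By Lemma 5.3, it is acceptable on YES instances only if $q\ge4\alpha^2\kappa H/\zeta^2$. As $\zeta\to0$ with $\alpha$ and $\kappa$ fixed, equal thresholds thus need $M=\Omega(\zeta^{-2})$, whereas the optimal order is $\zeta^{-1}$.

## 6. Conclusion

Unless P = NP, a residual tolerance cannot be carried from sparse policy evaluation to the optimality equation without a loss. When $C>1$ and $C\gamma^2<1$, the critical loss is $1/\sqrt{1-C\gamma^2}$. For any larger loss, the best ratio for the number of features has order $1+W$. When $C\gamma^2\ge1$, no constant loss suffices.

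These results concern the residual criterion with a known model. They do not bound the quality of the greedy policy, and in our hard instances every policy is optimal. The number of actions in the reductions depends on the parameters. The thresholds for two actions and for tabular Q-functions remain open, as do the sharp constants in front of $W$.
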